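\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\bar{\mathbb{E}}}
\newcommand{\Hent}{\mathcal{H}}
\newcommand{\amb}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\supp}{\operatorname{supp}}

\title{When Does Caution Learn?\\ No-Regret Planning Under Ambiguity That Cannot Censor Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

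\begin{document}
\maketitle

\begin{abstract}
An agent that always plans for the worst seems unlikely to try anything new. Robust learning methods therefore tend to get their exploration from a bonus, a sampling step, or an assumption that informative data keep arriving. RATTL, which ties a Wasserstein radius to belief entropy, makes such an assumption. We give conditions under which the robust objective supplies the exploration itself. The agent plans over $N$ episodes of bounded length in one of finitely many identifiable environments. Suppose its ambiguity sets vary continuously with the belief, contain the Bayesian prediction, shrink to it under certainty, and cannot \emph{censor}, that is, give probability zero to a possible transition. Then every robust-optimal policy has regret $o(N)$ in every environment of positive prior probability. For RATTL these conditions are equivalent to a \emph{Kraft inequality}, and the guarantee fails if its constant is raised by any amount. If, in addition, the adversary can divert the agent to a catastrophe, and either the radius coefficient is small or there are only two environments, RATTL's regret is $O(\log N)$. This order is exact whenever best responses alone do not identify the environment. For small coefficients the same rate holds for enlarged sets that contain the true dynamics throughout the run with any prescribed probability below one. Two examples show how learning can freeze when the Kraft inequality fails.
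\end{abstract}

\section{The Problem: Will a Cautious Agent Ever Find Out?}

A robot crosses the same bridge every day. It can crawl, which is dependable and teaches it nothing, or sprint, which may be better and is the only way to find out. Suppose the robot is built to be careful while it is uncertain. It may then crawl because it is uncertain and remain uncertain because it crawls.

Ganguly and K\v{r}et\'{\i}nsk\'y~\cite{rattl} proposed such a design, RATTL. At each step their agent hedges against a Wasserstein ball whose radius is proportional to the entropy of its belief. The intended outcome is that caution fades and the agent ends up playing the best response. Their convergence theorem assumes \emph{persistent identification}: informative state--action pairs are visited infinitely often, for instance by a separate exploring policy. It leaves open what happens when the agent follows its own plan. \textbf{Does a planner that only ever optimizes the worst case collect the evidence it needs to relax?}

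There is a specific reason for doubt. The imagined adversary chooses the law of the next state, and the next state is also the agent's evidence. The adversary can therefore steer the belief, and with it both the center and the radius of its own future sets. We show that the agent learns despite this steering, provided the adversary can never make a possible observation impossible (Table~\ref{tab:summary}).

\paragraph{Contributions.} All results concern finitely many identifiable types and a planner that looks ahead over $N$ episodes of bounded length. (i) For every continuous, non-censoring family of ambiguity sets that contains the nominal kernel and collapses under certainty, we prove that all robust-optimal policies have sublinear regret (\S\ref{sec:theory}). For RATTL the condition is a Kraft inequality (\S\ref{sec:kraft}). (ii) If there is also a catastrophic state, and the radius coefficient is small or there are two types, we prove that RATTL generates its own excitation and has logarithmic regret. We give a lower bound with an explicit constant (\S\ref{sec:theory}). (iii) In the small-coefficient case the rate is compatible with per-episode safety certificates that hold throughout the run with high probability (\S\ref{sec:safety}). (iv) We show that the Kraft constant cannot be raised, and that types with different supports can cause linear regret at every positive radius coefficient (\S\ref{sec:examples}).

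\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Condition on RATTL (identifiable types) & Regret & Result\\
\midrule
All Kraft sums below $1$ & $o(N)$ & Theorem~\ref{thm:noregret}\\
Also a cliff, and $\beta\le\beta_0$ or two types & $O(\log N)$; $\Theta(\log N)$ if $\chi_z>0$ & Theorems~\ref{thm:log}, \ref{thm:lower}\\
All Kraft sums below a given $\kappa>1$ & can be linear & Proposition~\ref{prop:fog}\\
Supports differ, any $\beta>0$ & can be linear & Proposition~\ref{prop:veto}\\
\bottomrule
\end{tabular}
\caption{Regret of robust-optimal policies under a true type $z$, for a prior of full support. Here $\beta$ is the radius coefficient and $\chi_z$ is the identification cost~\eqref{eq:chi}.}
\label{tab:summary}
\end{table}

\section{The Planner: Robustness Over Repeated Episodes}
\label{sec:setting}

\paragraph{Setting.} We repeat the game of~\cite{rattl} with a fixed hidden type. There are finite sets of states $\St$, actions $\mathcal A$ and types $\Z$, with $K=|\Z|\ge2$, a metric $d$ on $\St$, and kernels $P_z(\cdot\mid s,a)$. An episode starts at a non-terminal state $s_0$ and ends on entering a terminal state or after $L$ steps. Its path $\omega$ has total reward $R(\omega)$, rescaled to lie in $[0,1]$. A transition is \emph{possible} if some type gives it positive probability. We write $p$ for the least positive transition probability, $e_z$ for the point mass at $z$, and $\|\cdot\|$ for the $\ell_1$ norm.

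A belief $b\in\Delta(\Z)$ has Shannon entropy $\Hent(b)$ and nominal kernel $\bar P_b=\sum_z b(z)P_z$. It is updated by Bayes' rule after every step and carried across episodes. If a transition has nominal probability zero, Bayes' rule is undefined and we leave the belief unchanged. The belief after a path $\omega$ is $b^\omega$, and $b_t$ is the belief after $t$ episodes.

A \emph{plan} $\mu$ assigns an action to each partial path of one episode, so there are finitely many plans. Under type $z$ a plan has path law $P_z^\mu$ and mean return $J_z(\mu)$. It \emph{separates} $y$ and $z$ if $P^\mu_y\ne P^\mu_z$. Put
\[
g_z=\max_\mu J_z(\mu),\qquad J_b(\mu)=\sum_z b(z)J_z(\mu),\qquad G(b)=\sum_z b(z)g_z .
\]

An \emph{ambiguity scheme} assigns a nonempty compact set $\amb(b\mid s,a)\subseteq\Delta(\St)$ to each belief and state--action pair. An \emph{adversary} selects at every step, as a function of the history, a next-state law from the set at the current belief. Let $\amb(b,\mu)$ be the set of path laws it can induce in one episode. The robust value with $n$ episodes left is given by $V_0=0$ and
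\begin{equation}\label{eq:bellman}
V_n(b)=\max_\mu\ \min_{Q\in\amb(b,\mu)}\E_Q\big[R(\omega)+V_{n-1}(b^\omega)\big].
\end{equation}
This is the Bellman recursion of~\cite{rattl} with the steps of an episode grouped together. By backward induction, $V_n(b)$ is the largest expected return that the agent can guarantee against all adversaries.

A \emph{policy} chooses a plan $\mu_t$ for each episode $t=0,\dots,N-1$ from the history. It is \emph{robust-optimal} if $\mu_t$ always attains the maximum in~\eqref{eq:bellman} at $(N-t,b_t)$, with ties broken arbitrarily. We judge it in the true environment, where transitions follow $P_z$:
\[
\Reg_z(N)=Ng_z-\E_z\sum_{t<N}R(\omega_t)=\E_z\sum_{t<N}\big(g_z-J_z(\mu_t)\big)\ \ge0 .
\]

\begin{definition}[Entropy-radius schemes]
For $\alpha\in(0,1]$ and $\beta>0$, let
\[
\amb_{\alpha,\beta}(b\mid s,a)=\big\{Q\in\Delta(\St):\ W_1\big(Q,\bar P_q(\cdot\mid s,a)\big)\le\beta\Hent(b)\ \text{ for some } q\in\Delta(\Z),\ q\le b/\alpha\big\},
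\]
where $W_1$ is the $1$-Wasserstein distance for $d$.
\end{definition}

The case $\alpha=1$ forces $q=b$ and is RATTL. A smaller $\alpha$ also lets the adversary reweight the types, as in the dual form of CVaR. We use this freedom in \S\ref{sec:safety}.

\paragraph{Assumptions.} The first assumption is in force throughout. The second is used only for rates.

\begin{assumption}[Identifiability]\label{ass:id}
Any two distinct types are separated by some plan.
\end{assumption}

\begin{assumption}[Cliff]\label{ass:cliff}
There is a terminal state $s_F$ such that $R(s_0,a,s_F)<J_z(\mu)$ for every type $z$, action $a$, and plan $\mu$ whose first action is $a$.
\end{assumption}

\noindent Assumption~\ref{ass:cliff} says that falling at once is worse than carrying on. The fall may have probability zero under every type, which is the situation that motivates Wasserstein balls in~\cite{rattl}. Neither assumption restricts which plans the agent uses.

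\section{Censoring and Why Kraft}
\label{sec:kraft}

\begin{definition}[Regular scheme]
A scheme is \emph{regular} if, for all $(s,a)$:
\begin{itemize}
\item[(R1)] $\amb(b\mid s,a)$ contains $\bar P_b(\cdot\mid s,a)$ and is continuous in $b$ for the Hausdorff distance;
\item[(R2)] $\amb(e_z\mid s,a)=\{P_z(\cdot\mid s,a)\}$ for every $z$;
\item[(R3)] (\emph{no censoring}) $Q(s')>0$ for every $b$, every $Q\in\amb(b\mid s,a)$ and every possible $(s,a,s')$.
\end{itemize}
\end{definition}

Conditions (R2) and (R3) imply \emph{common support}: all types have the same possible transitions. Otherwise the sets may be large and nonconvex, may shrink arbitrarily slowly, and may reach states that no type reaches. For the Shannon radius, regularity reduces to finitely many inequalities.

\begin{proposition}[Kraft criterion]\label{prop:kraft}
Let $d(s')=\min_{s''\ne s'}d(s',s'')$. The RATTL scheme $\amb_{1,\beta}$ is regular if and only if
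\begin{equation}\label{eq:kraft}
\sum_{z\in\Z}\exp\!\Big(-\frac{d(s')\,P_z(s'\mid s,a)}{\beta}\Big)<1\qquad\text{for every possible }(s,a,s').
\end{equation}
\end{proposition}
\begin{proof}
(R2) is immediate. The distance $W_1$ comes from a norm and $\Delta(\St)$ is convex. Moving a point of one ball toward the center of another therefore shows that their Hausdorff distance is at most the distance between the centers plus the difference of the radii. This gives (R1). The cheapest way to empty $s'$ costs $d(s')\bar P_b(s'\mid s,a)$. With $c_z=d(s')P_z(s'\mid s,a)/\beta$, condition (R3) thus says that $\Hent(b)-\sum_zb(z)c_z<0$ for all $b$. By the Gibbs variational principle, the maximum of the left side is $\ln\sum_ze^{-c_z}$.
\end{proof}

\begin{remark}[Other dials, and large $\beta$]\label{rem:dials}
Assume common support. Any continuous radius that vanishes at point masses gives a regular scheme once it is scaled down enough. This includes the R\'enyi and Tsallis entropies of positive order, raised as alternatives in~\cite{rattl}. At any $\beta$, RATTL becomes regular if we add the constraint $Q\ge\lambda\bar P_b$ for some $\lambda\in(0,1)$, since the resulting set equals $\lambda\bar P_b+(1-\lambda)\amb_{1,\beta/(1-\lambda)}$.
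\end{remark}

\section{Theoretical Guarantees}
\label{sec:theory}

\begin{theorem}[No regret without censoring]\label{thm:noregret}
Under Assumption~\ref{ass:id}, for every regular scheme,
\[
\sum_z b_0(z)\,\Reg_z(N)=o(N),
\]
uniformly over priors $b_0$ and robust-optimal policies. In particular, under any type with $b_0(z)>0$, the expected fraction of episodes in which the agent plays a best response tends to one. This applies to RATTL whenever~\eqref{eq:kraft} holds.
\end{theorem}
\begin{proof}[Proof sketch]
An informative plan has an outcome that moves the belief outward in the simplex, and a non-censoring adversary must give that outcome positive probability. This yields a maximum principle on $\Delta(\Z)$. We use it to show that $V_n/n$ converges uniformly to a continuous function $u$. Moreover $u(b)$ strictly exceeds the smallest $g_z$ on the support of $b$, unless these values all coincide. An uninformative plan earns at most that smallest value, so the agent cannot spend a constant fraction of its time on uninformative plans that incur regret. The maximum principle, applied once more to the limiting regret, finishes the argument. The full proof is in Appendix~\ref{app:noregret}.
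\end{proof}

\begin{remark}[Why the Safety Sandwich does not suffice]
The upper half of the Safety Sandwich of~\cite{rattl} reads $V_N(b)\le NG(b)$, and the gap bounds the prior-averaged regret. This gap can be linear in $N$. For RATTL with two types of different value satisfying~\eqref{eq:kraft}, the adversary can strictly lower $\E\,G(b^\omega)$ under every separating plan. Inequality~\eqref{eq:upper} below then gives $u(b)<G(b)$ at every interior belief. The agent's initial forecast remains pessimistic by order $N$, although its regret is sublinear.
\end{remark}

For entropy-radius schemes we can say how quickly the agent learns. Part (a) below is an excitation property of the kind that~\cite{rattl} assumes. Here it follows from optimality.

\begin{theorem}[Self-excitation and logarithmic regret]\label{thm:log}
Suppose Assumptions~\ref{ass:id}--\ref{ass:cliff} hold and the types have common support. There is $\beta_0>0$, depending only on the kernels and on $d$, with the following property. Let the scheme be $\amb_{\alpha,\beta}$, where either $\beta\le\beta_0$, or $K=2$ and the scheme is regular. Then there are constants $A,C$, depending on the game, $\alpha$ and $\beta$, such that for all $N\ge2$, all priors and all robust-optimal policies:
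\begin{itemize}
\item[(a)] if $\Hent(b)>C\ln^2\!N/N$, every plan that is optimal at $(N,b)$ separates two types that each have belief at least $N^{-A}$;
\item[(b)] against every adversary, $\E\,\Hent(b_N)\le C\ln^2\!N/N$;
\item[(c)] $\sum_zb_0(z)\,\Reg_z(N)\le C\ln N$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof sketch]
We compare increments of $V_n$ in $n$, which removes the linear gap. Given $k$ extra episodes, the agent can place them last, identify the type at cost $O(\log k)$, and earn at least the value of the worst plausible type. Spending $k$ episodes without learning earns at most that value, less a multiple of the entropy in each episode, because the adversary spends its budget on the cliff. Every stretch without learning therefore has total entropy $O(\log N)$. A potential function bounds the expected number of stretches by $O(\log N)$, and (a) and (b) follow. Once the entropy is $O(\ln^2\!N/N)$, the mass outside the most probable type is only $O(\ln N/N)$, and the remaining Sandwich gap is $O(\log N)$. The full proof is in Appendix~\ref{app:log}.
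\end{proof}

In this argument the agent explores in order to shrink the adversary's budget. It has that motive even when the answer would not change its plan, and this has a price. Define the cost of identifying type $z$ by the linear program
\begin{equation}\label{eq:chi}
\chi_z=\min\Big\{\sum_\mu\eta_\mu\big(g_z-J_z(\mu)\big):\ \eta\ge0,\ \ \sum_\mu\eta_\mu\KL(P_z^\mu\|P_y^\mu)\ge1\ \text{ for all }y\ne z\Big\}.
\end{equation}
It is positive exactly when some $y\ne z$ is separated from $z$ by no best response to $z$.

\begin{theorem}[The price of the entropy radius]\label{thm:lower}
Under the hypotheses of Theorem~\ref{thm:log}, for every prior of full support, every type $z$ and every choice of robust-optimal policies,
\[
\liminf_{N\to\infty}\frac{\Reg_z(N)}{\ln N}\ge\chi_z .
\]
Hence $\Reg_z(N)=\Theta(\log N)$ whenever $\chi_z>0$.
\end{theorem}
\begin{proof}
Let $\hat z$ be a most probable type under $b_N$. The adversary that always plays $\bar P_b$ generates the same histories as a type drawn from the prior. In that mixture $\hat z$ is wrong with probability $\E[1-\max_y b_N(y)]\le\E\,\Hent(b_N)$. By Theorem~\ref{thm:log}(b), $\Pr_y(\hat z\ne y)=O(\ln^2\!N/N)$ for every $y$.

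We now use the standard change-of-measure argument~\cite{garivier}. Let $N_\mu$ count the uses of $\mu$. For $y\ne z$, the chain rule and data processing for relative entropy give
\[
\sum_\mu\E_z[N_\mu]\,\KL(P_z^\mu\|P_y^\mu)\ \ge\ {\Pr}_z(\hat z=z)\ln\frac1{\Pr_y(\hat z=z)}-\ln2\ \ge\ (1-o(1))\ln N .
\]
So $\eta_\mu=\E_z[N_\mu]/((1-o(1))\ln N)$ is feasible in~\eqref{eq:chi}. Its cost is $\Reg_z(N)/((1-o(1))\ln N)$.
\end{proof}

\begin{remark}[Caution can over-explore]
Program~\eqref{eq:chi} is a cost-weighted form of Chernoff's design problem~\cite{chernoff}. The classical regret program~\cite{agrawal,graves} keeps only the constraints for alternatives that would call for a different plan. Suppose one uninformative plan is the unique best response to every type. A Bayesian agent then has zero regret, whereas under the hypotheses of Theorem~\ref{thm:lower} the cautious agent pays $\Theta(\log N)$ to learn the type.
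\end{remark}

\section{From Regret to Safety: A Runtime Reading}
\label{sec:safety}

A worst-case calculation is guaranteed to bound the real outcome when the real kernel lies in the ambiguity set. A small ball around $\bar P_b$ need not contain it. Since $\beta_0$ does not depend on $\alpha$, we can enlarge the sets until they do, without changing the order of the regret.

\begin{corollary}[Valid certificates with logarithmic regret]\label{cor:safe}
Suppose Assumptions~\ref{ass:id}--\ref{ass:cliff} hold, the types have common support, and $b_0$ has full support. Fix $\eta\in(0,1)$ and use $\amb_{\alpha,\beta}$ with $0<\beta\le\beta_0$ and $\alpha=\eta\,p^L\min_yb_0(y)$. Under every type $z$, every robust-optimal policy has regret $O(\log N)$. Moreover, with probability at least $1-\eta$,
\[
\E_{P_z^\mu}[f]\ \ge\ \min_{Q\in\amb(b_t,\mu)}\E_Q[f]
\]
holds simultaneously for all episodes $t$, plans $\mu$ and real functions $f$ of the path.
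\end{corollary}
\begin{proof}
The regret bound is Theorem~\ref{thm:log}(c). Under type $z$ the process $1/b_t(z)$ is a positive martingale. By Ville's inequality, with probability at least $1-\eta$ we have $b_t(z)\ge\eta b_0(z)$ for all $t$. One step multiplies $b(z)$ by at least $p$. On this event, therefore, $b(z)\ge\alpha$ after every partial path of every episode. The choice $q=e_z$ is then allowed at each step, so $P_z^\mu\in\amb(b_t,\mu)$.
\end{proof}

Taking $f=R$ certifies the expected return of the coming episode. Taking $f$ to be minus the indicator of a failure bounds the probability of that failure.

\section{Worked Examples: Two Bridges Where Learning Stalls}
\label{sec:examples}

Both examples use RATTL with one-step episodes and the actions \textsc{Crawl} and \textsc{Sprint}, after the Ambiguous Bridge of~\cite{rattl}. The return depends only on the state reached and is zero unless specified. In the first example the adversary uses its budget to keep the entropy, and hence the budget, from falling.

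\begin{proposition}[The Kraft constant is sharp]\label{prop:fog}
For every $\kappa>1$ there are a two-type game with common support satisfying Assumptions~\ref{ass:id}--\ref{ass:cliff}, a coefficient $\beta$, and a prior of full support such that all sums in~\eqref{eq:kraft} are below $\kappa$, yet every robust-optimal policy has regret $\Omega(N)$ under one of the types.
\end{proposition}
\begin{proof}
The terminal states $s_G,s_F,s_C$ have returns $1$, $0$ and $\frac12+\frac\gamma2$. Let $d(s_G,s_F)=1$, and let all other distances equal $M\ge1$. \textsc{Crawl} leads to $s_C$. Under type $\pm$, \textsc{Sprint} leads to $s_G$ with probability $\frac12\pm\gamma$ and otherwise to $s_F$. Choose $\beta\in(\frac1{2\ln2},\frac1{\ln 2})$ with $2e^{-1/(2\beta)}<\kappa$. The Kraft sums are $2e^{-1/(2\beta)}\cosh(\gamma/\beta)$ and $2e^{-M/\beta}$. Both are below $\kappa$ for small $\gamma>0$.

Let $b^\pm$ be the beliefs with odds $\big(\frac{1+2\gamma}{1-2\gamma}\big)^{\pm1/2}$ in favor of type $+$. They have the same radius $\varepsilon$. As $\gamma\to0$, this radius tends to $\beta\ln2>\frac12$, while the nominal probabilities under \textsc{Sprint} tend to $\frac12$. Fix $\gamma$ so small that the adversary can force either outcome at both beliefs. Forcing $s_F$ at $b^+$ leads to $b^-$, and forcing $s_G$ at $b^-$ leads back to $b^+$. Starting at $b^+$, any $k$ sprints then earn at most $k/2$.

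\textsc{Crawl} never changes the belief. At both beliefs its worst-case return is $c_0=(\frac12+\frac\gamma2)(1-\varepsilon/M)$, which exceeds $\frac12$ for large $M$. From $b^+$, crawling throughout guarantees $nc_0$, and any policy that sprints first can be held strictly below $nc_0$. So with prior $b^+$ the agent always crawls, and $\Reg_+(N)=\gamma N/2$.
\end{proof}

This example satisfies the calibration rule $\beta<d(s_G,s_F)/\ln K$ of~\cite{rattl}, so that rule does not ensure learning. In the second example the adversary fabricates conclusive evidence for a hostile type, however improbable that type has become.

\begin{proposition}[Common support cannot be dropped]\label{prop:veto}
There is a three-type game satisfying Assumption~\ref{ass:id} such that, for every $\beta>0$, some prior of full support makes every robust-optimal policy incur regret at least $N/8$ under one of the types, for all $N$.
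\end{proposition}
\begin{proof}
The terminal states are $s_G,s_F,s_E$, and $s_G$ has return $1$. Let $d(s_F,s_E)=1$, and let all other distances equal $4$. \textsc{Crawl} reaches $s_G$ with probability $\frac34$ under types $z$ and $y$ and $\frac14$ under type $w$, and otherwise reaches $s_F$. \textsc{Sprint} leads surely to $s_F$, $s_G$, $s_E$ under $z$, $y$, $w$ respectively. Thus $(g_z,g_y,g_w)=(\frac34,1,\frac14)$.

Write $(b(z),b(y),b(w))\propto(1,x,X^2)$, and let $\varepsilon$ be the radius at $X=0$. As $x\to0$ we have $\varepsilon\to0$ and $\varepsilon/x\to\infty$, so we can fix $x>0$ with $2x\le\varepsilon\le\frac1{100}$. Below, $o(1)$ refers to a threshold $\xi\to0$ and is uniform in $n$.

\textsc{Crawl} leaves $x$ unchanged. It multiplies $X$ by a factor in $[1/\sqrt3,\sqrt3]$ whose mean under $P_z$ is $\sqrt3/2$. While $X\le\xi$, every available law is within total variation $\varepsilon+o(1)$ of $P_z$, so $X$ is a supermartingale. Started from $X\le\xi^2$, it exceeds $\xi$ with probability at most $\xi$. Moving mass out of $s_G$ costs $4$ per unit, so crawling throughout guarantees
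\[
n\big(\tfrac34-\tfrac\varepsilon4-o(1)\big).
\]
If the agent sprints at such a belief, the adversary moves mass $\varepsilon+o(1)$ from $s_F$ to $s_E$. The next belief is a point mass, so the agent gets at most
\[
x+(n-1)\big(\tfrac34+\tfrac x4-\tfrac\varepsilon2+o(1)\big)\ \le\ n\big(\tfrac34-\tfrac{3\varepsilon}8+o(1)\big).
\]
For small $\xi$, \textsc{Crawl} is therefore the only optimal plan whenever $X\le\xi^2$, for every $n$. Start from $X=\xi^2/2$. Under type $y$, the process $X$ is a supermartingale while the agent crawls, so with probability at least $\frac12$ the agent never sprints. Each crawl has regret $\frac14$.
\end{proof}

\section{Related Work}

The model comes from Ganguly and K\v{r}et\'{\i}nsk\'y~\cite{rattl}, who build on rectangular robust MDPs~\cite{iyengar,nilim}. Their companion paper~\cite{wevar} studies the induced one-step risk measure and names active information gathering as a next step. Bayesian risk MDPs~\cite{lin} nest a risk measure over the posterior. Our constraint $q\le b/\alpha$ is the dual form of their nested CVaR, which Theorem~\ref{thm:noregret} also covers for finitely many identifiable types with common support. The related frameworks of~\cite{bielecki,ma} learn from observations whose law the controller does not choose. When it does choose, existing methods add a source of exploration: an uncertainty bonus~\cite{derman}, posterior sampling~\cite{wang}, a quantile level that is raised over time~\cite{song}, or a mentor~\cite{cohen}. The regret bounds of~\cite{wang,song} cover continuous model classes, which ours do not, but they concern these added mechanisms. Jun and Zhang~\cite{jun} use pessimism to allocate explicit exploration in structured bandits. In economics, recursive multiple priors with learning go back to~\cite{epstein}, and ambiguity aversion is known to be able to inhibit experimentation~\cite{battigalli,li}. Learning by patient Bayesian experimenters is studied in~\cite{aghion}. To our knowledge, no earlier work bounds the regret of RATTL's own optimal policy or identifies non-censoring as a sufficient condition for robust planners to learn. Our proofs borrow half-relaxed limits from viscosity theory~\cite{barles}, the choice of an extreme maximizer from repeated games with incomplete information~\cite{cardaliaguet}, and square-root likelihood ratios from Bayesian consistency theory~\cite{walker}.

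\section{Limitations, Future Work, and Conclusion}

\paragraph{Limitations.} (a) \emph{Model.} The true type belongs to a known finite set, episodes have bounded length, and a catastrophe ends only the current episode. (b) \emph{Planning.} The agent knows $N$ and solves~\eqref{eq:bellman} exactly. We make no claim about computational efficiency or about planning one episode at a time. (c) \emph{Rates.} The constants depend on the instance and may be very large. For $K\ge3$ and $\beta>\beta_0$ satisfying~\eqref{eq:kraft}, we prove only $o(N)$. (d) \emph{Sharpness.} The Kraft constant is optimal over the class of games. A particular game can violate~\eqref{eq:kraft} and still be learned.

\paragraph{Future work.} (i) Determine the rate for $K\ge3$ on the whole Kraft range. The obstacle is that a stronger adversary can revive types that have become very improbable. (ii) Decide when the constant $\chi_z$ is attained. (iii) Extend Theorem~\ref{thm:noregret} to continuous type spaces.

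\paragraph{Conclusion.} For finitely many identifiable types, a robust planner with regular ambiguity sets and a long horizon approaches best-response performance with no added exploration. For RATTL, regularity can be checked in advance through a Kraft inequality. Under the further conditions of Theorem~\ref{thm:log}, the radius that makes the agent cautious also makes ignorance costly to it, and the resulting regret is at most logarithmic.

\appendix

\section{Full Proof of Theorem~\ref{thm:noregret}}\label{app:noregret}

\paragraph{Preliminaries.} Fix a regular scheme. By compactness there is $\lambda>0$ such that every available law gives every possible transition probability at least $\lambda$. In particular, every $Q\in\amb(b,\mu)$ charges every path in the common support of the laws $P_z^\mu$. For each path $\omega$, the map $b\mapsto b^\omega$ is continuous and preserves the support of $b$. The set $\amb(b,\mu)$ is a polynomial image of a finite product of one-step sets, so it is compact and Hausdorff-continuous in $b$.

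The \emph{nominal adversary} always plays $\bar P_b$, and we write $\En$ for its expectation. It generates the same histories as a type drawn once from the initial belief, so under it the belief is a martingale.

A step at $(s,a)$ multiplies $b(y)/b(z)$ by a factor $\ell_{yz}(s')\in[p,1/p]$. This factor is $P_y(s'\mid s,a)/P_z(s'\mid s,a)$ on possible transitions and $1$ on the others, and its mean under $P_z$ is $1$. Strict Jensen inequalities, continuity and finiteness give $h\in(0,1)$, depending only on the kernels, such that at every $(s,a)$
\begin{equation}\label{eq:drift}
P_y\ne P_z\ \text{ and }\ \|Q-P_z\|\le h\quad\Longrightarrow\quad\E_Q\,\ell_{yz}^{1/2}\le1-h,\qquad\E_Q\,\ell_{yz}^{3/2}\ge1+h .
\end{equation}
We repeatedly use Ville's inequality: a nonnegative supermartingale started at $v$ reaches level $v'$ with probability at most $v/v'$.

Call a plan \emph{informative at $b$} if it separates two types in $\supp b$, and let $m(b)=\min_{z\in\supp b}g_z$. A plan that is not informative at $b$ has the same mean return under all these types, so $J_b(\mu)\le m(b)$. Say that a function $f$ \emph{spreads at $b$} if $f(b)\le\E_Qf(b^\omega)$ for some $\mu$ informative at $b$ and some $Q\in\amb(b,\mu)$.

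\begin{lemma}[Maximum principle]\label{lem:max}
A bounded upper semicontinuous function $f$ on a face of $\Delta(\Z)$ has a maximizer at which it does not spread.
\end{lemma}
\begin{proof}
The maximizers form a nonempty compact set. Take one, $b$, of greatest Euclidean norm, and suppose $f$ spreads at $b$ through $\mu$ and $Q$. Every $b^\omega$ lies in the face, so every $b^\omega$ with $Q(\omega)>0$ is a maximizer. Under the nominal law, $b^\omega$ has mean $b$ and is not constant, because $\mu$ is informative. Hence some path of positive nominal probability has $\|b^\omega\|_2>\|b\|_2$. Since $Q$ charges this path, we have a contradiction.
\end{proof}

\begin{lemma}[Waiting]\label{lem:wait}
Let $b^j\to b$ and $n_j\to\infty$. Run a robust-optimal policy from $(n_j,b^j)$ against the nominal adversary. Let $\tau$ be the first $t$ for which $\mu_t$ is informative at $b$, with $\tau=n_j$ if there is none. Then $\max_{t\le\tau}\|b_t-b\|\to0$ in probability, and
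\begin{equation}\label{eq:wait}
V_{n_j}(b^j)\le\En\Big[\sum_{t<\tau}J_b(\mu_t)+V_{n_j-\tau}(b_\tau)\Big]+o(n_j).
\end{equation}
\end{lemma}
\begin{proof}
Up to time $\tau$, the belief ratios within $\supp b$ do not change. The mass outside $\supp b$ is a nonnegative martingale started at $o(1)$, so Ville's inequality gives the first claim. Using the nominal law in~\eqref{eq:bellman} up to time $\tau$ gives~\eqref{eq:wait} with $J_{b_t}$ in place of $J_b$ and no error term. By the first claim, the replacement costs $o(n_j)$.
\end{proof}

\begin{lemma}[Limit value]\label{lem:limit}
The functions $V_n/n$ converge uniformly to a continuous function $u\ge m$. If $u(b)=m(b)$, then $g_z=m(b)$ for all $z\in\supp b$.
\end{lemma}
\begin{proof}
Let $u^-(b)$ and $u^+(b)$ be the lower and upper limits of $V_n(b')/n$ as $n\to\infty$ and $b'\to b$ jointly. They take values in $[0,1]$ and are lower and upper semicontinuous, respectively.

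\emph{Step 1: for every $b$ and $\mu$ there is $Q\in\amb(b,\mu)$ with $u^-(b)\ge\E_Qu^-(b^\omega)$.}
Take a sequence $(n_j,b^j)$ attaining $u^-(b)$. By~\eqref{eq:bellman} there are $Q_j\in\amb(b^j,\mu)$ with $V_{n_j}(b^j)\ge\E_{Q_j}V_{n_j-1}((b^j)^\omega)$. Pass to a subsequence along which $Q_j\to Q\in\amb(b,\mu)$, divide by $n_j$, and take lower limits.

\emph{Step 2: $u^-\ge m$.}
Fix $z$ and $\eta\in(0,h]$, and put $Y=\sum_{y\ne z}(b(y)/b(z))^{1/2}$. By (R1) and (R2) there is $r>0$ such that, when $Y\le r$, every available law is within $\eta$ of $P_z$. By~\eqref{eq:drift}, $Y$ is a supermartingale until it exceeds $r$, which happens with probability at most $Y_0/r$. Repeating a best response to $z$ therefore earns at least $g_z-L\eta-Y_0/r$ in expectation in every episode, against any adversary. Letting $Y_0\to0$ and then $\eta\to0$ gives $u^-(e_z)\ge g_z$.

By Step 1 and Assumption~\ref{ass:id}, $-u^-$ spreads at every belief that is not a point mass. By Lemma~\ref{lem:max}, the minimum of $u^-$ on the face spanned by $\supp b$ is attained at a point mass. Hence $u^-(b)\ge m(b)$.

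\emph{Step 3: $u^+=u^-$.}
Fix $b$ and let
\[
v(b)=\max_{\mu\text{ informative at }b}\ \min_{Q\in\amb(b,\mu)}\E_Qu^+(b^\omega),
\]
with $v(b)=0$ if no plan is informative. Let $\eta>0$. Suppose $n$ is large, $b'$ is close to $b$, and a plan $\mu$ informative at $b$ is optimal at $(n,b')$. Choosing in~\eqref{eq:bellman} a law in $\amb(b',\mu)$ close to the minimizer above gives $V_n(b')\le n(v(b)+\eta)$.

Apply Lemma~\ref{lem:wait} along a sequence attaining $u^+(b)$. With probability tending to one, $V_{n_j-\tau}(b_\tau)\le(n_j-\tau)(v(b)+\eta)+O(1)$. Each term of the sum in~\eqref{eq:wait} is at most $m(b)$. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:upper}
u^+(b)\le\max\{m(b),v(b)\}.
\end{equation}
Suppose $u^+(b)>u^-(b)$. Step 2 gives $u^+(b)>m(b)\ge0$. So some informative $\mu$ satisfies $u^+(b)\le\E_Qu^+(b^\omega)$ for \emph{all} $Q\in\amb(b,\mu)$. Taking $Q$ from Step 1 shows that $u^+-u^-$ spreads at $b$. This upper semicontinuous function thus spreads wherever it is positive, and by Lemma~\ref{lem:max} it vanishes. Equality of the two limits on a compact set gives uniform convergence to a continuous $u$.

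\emph{Step 4: the case of equality.}
Suppose $u(b)=m(b)$. For every path, $u(b^\omega)\ge m(b^\omega)=m(b)$. By Step 1 and (R3), equality holds for every plan and every path of positive nominal probability. By induction, $u=m(b)$ at every belief reachable from $b$ through such paths. For $z\in\supp b$, cycling through all plans under $P_z$ drives the belief to $e_z$ almost surely, by Assumption~\ref{ass:id} and the law of large numbers. Continuity gives $m(b)=u(e_z)\ge g_z\ge m(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noregret}]
Let $B_n(b)$ be the largest value, over robust-optimal policies started at $(n,b)$, of
\[
\sum_zb(z)\Reg_z(n)=\En\sum_{t<n}\big(G(b_t)-J_{b_t}(\mu_t)\big).
\]
Let $f(b)$ be the upper limit of $B_n(b')/n$ as $n\to\infty$ and $b'\to b$. The function $f$ is nonnegative and upper semicontinuous. By compactness it suffices to prove $f=0$.

Fix $b$ and apply Lemma~\ref{lem:wait} along horizons, beliefs and policies attaining $f(b)$. By Lemma~\ref{lem:limit}, $V_k(b')=ku(b')+o(n_j)$ uniformly in $k\le n_j$ and $b'$. So~\eqref{eq:wait} and the continuity of $u$ give
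\[
\En\sum_{t<\tau}\big(u(b)-J_b(\mu_t)\big)\le o(n_j).
\]
Each summand is at least $u(b)-m(b)$. If $u(b)>m(b)$, it follows that $\En\tau=o(n_j)$. If $u(b)=m(b)$, then $u(b)=G(b)$ by Lemma~\ref{lem:limit}, and the left side is the regret incurred before $\tau$, up to $o(n_j)$. In both cases that regret is $o(n_j)$.

If $\tau<n_j$, episode $\tau$ contributes at most $1$, and the later episodes contribute at most $B_{n_j-\tau-1}(b_{\tau+1})$ in conditional expectation. Since $b_\tau\to b$ in probability, we obtain
\[
f(b)\le\max_{\mu\text{ informative at }b}\ \sum_\omega\sum_zb(z)P_z^\mu(\omega)\,f(b^\omega),
\]
where an empty maximum is $0$. Thus $f$ spreads wherever it is positive, and Lemma~\ref{lem:max} gives $f=0$. The statement about best responses follows because the finitely many positive gaps $g_z-J_z(\mu)$ are bounded away from zero.
\end{proof}

\section{Full Proof of Theorem~\ref{thm:log}}\label{app:log}

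\paragraph{Preliminaries.} Let $d_0$ be the least distance between distinct states, take $h$ from~\eqref{eq:drift}, and set
\[
\beta_0=\frac{d_0\min\{h/4,\ p/2\}}{\ln K}.
\]
The constants $c,C>0$ below may change from line to line. They depend only on the game, $\alpha$ and $\beta$.

Given a distribution $q\le b/\alpha$, truncating it at $b'/\alpha$ removes mass at most $\|b-b'\|/\alpha$. This mass can be restored below the cap $b'/\alpha$, whose total is at least $1$. Entropy is $\frac12$-H\"older, so the estimate for balls in the proof of Proposition~\ref{prop:kraft} shows that the Hausdorff distance satisfies
\begin{equation}\label{eq:haus}
\operatorname{dist}\big(\amb_{\alpha,\beta}(b\mid s,a),\ \amb_{\alpha,\beta}(b'\mid s,a)\big)\le C\|b-b'\|^{1/2}.
\end{equation}
Total variation is at most $W_1/d_0$. For $\beta\le\beta_0$, every possible transition therefore keeps probability at least $p/2$. So the scheme is regular in both cases of the theorem, and the preliminaries of Appendix~\ref{app:noregret} apply.

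The \emph{leader} at $b$ is a most probable type, with ties broken in a fixed order. Let $x(b)=1-\max_zb(z)$ and $\varphi(x)=x\ln(e/x)$. The function $\varphi$ is concave and increasing on $[0,1]$, and $\varphi(x)\le C\sqrt x$. We have $\Hent(b)\ge x(b)$ and $\Hent(b)\ge x(b)\ln(1/x(b))$. Together with Fano's inequality this gives, for every $z$,
\begin{equation}\label{eq:ent}
\tfrac12\varphi(x(b))\le\Hent(b)\le C\varphi(1-b(z)).
\end{equation}

At a step with state--action pair $(s,a)$, a type \emph{dissents} if its kernel there differs from that of the leader $z$. Let $D$ be the total belief of the dissenters. Every available law satisfies
\begin{equation}\label{eq:close}
\|Q-P_z(\cdot\mid s,a)\|\le2D/\alpha+2\beta\Hent(b)/d_0 .
\end{equation}
Fix a positive $D_0<1/(1+16K^2)$ so small that the right side is at most $h$ whenever $0<D\le D_0$. This is possible for $\beta\le\beta_0$ because the second term is at most $h/2$. It is possible for $K=2$ because $D>0$ then implies $D=x(b)$. Call a step \emph{calm} if $D\le D_0$ and \emph{contested} otherwise. Call a plan, or the episode using it, \emph{$\delta$-informative} if it separates two types that each have belief at least $\delta$ at the start of the episode.

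\begin{lemma}[Beliefs under attack]\label{lem:dyn}
For every horizon, prior, policy and adversary, and every $\delta\in(0,1)$:
\begin{itemize}
\item[(i)] if $b_0(y)\le\delta$, the belief in $y$ reaches $\sqrt\delta$ at some step with probability at most $C\delta^c$;
\item[(ii)] the expected number of episodes that are $\delta$-informative or have $\|b_{t+1}-b_t\|>\delta$ is at most $C\ln(2/\delta)$;
\item[(iii)] for all $t$ and $z$, $\E[1-b_t(z)]\le C(1-b_0(z))$ and $\E\,\Hent(b_t)\le C\Hent(b_0)$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Contested steps are few.} We first show that their total number $M$ satisfies
\begin{equation}\label{eq:tail}
\Pr(M\ge k)\le Ce^{-ck}.
\end{equation}
Start from any history. Let $z$ be the leader at that moment, keep $z$ fixed, and put $Y=\sum_{y\ne z}(b(y)/b(z))^{1/2}$. Initially $Y\le K$. Define an auxiliary law that follows the given adversary at calm steps and uses $P_z$ at contested steps.

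While $Y<4K$ we have $b(z)\ge1/(1+Y^2)>D_0$, so $z$ does not dissent at calm steps. By~\eqref{eq:drift} and the choice of $D_0$, such steps do not increase $Y$ in mean. At a contested step, some type $y$ with $b(y)\ge D_0/K$ has a kernel different from $P_z$: take the heaviest dissenter if $z$ agrees with the current leader, and the leader otherwise. Under the auxiliary law such a step lowers $Y$ in mean by at least $h\sqrt{D_0/K}$.

Hence $Y$ reaches $4K$ with auxiliary probability at most $\frac14$. The expected number of contested steps before it does is at most $k_0/4$, where $k_0=\lceil4K/(h\sqrt{D_0/K})\rceil$. So with auxiliary probability at least $\frac12$ there are fewer than $k_0$ further contested steps. Under the given adversary, each such continuation has at least $\lambda^{k_0}$ times its auxiliary probability. From every history, then, $k_0$ or more further contested steps occur with probability at most $1-\lambda^{k_0}/2$. Iterating gives~\eqref{eq:tail}.

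\emph{(i)} Put $X_y=(b(y)/\max_{y'}b(y'))^{1/2}$, so that $b(y)\le X_y^2\le Kb(y)$. A step multiplies $X_y$ by at most $\ell_{yz}^{1/2}$, where $z$ is the current leader. At a calm step this factor is $1$ if $y$ agrees, and has mean at most $1-h$ if $y$ dissents and $b(y)>0$. At a contested step it is at most $p^{-1/2}$. Thus $X_y$, multiplied by $p^{1/2}$ for each contested step so far, is a supermartingale. For every $k$, the probability in (i) is at most
\[
\Pr(M\ge k)+p^{-k/2}(K\delta)^{1/2}\delta^{-1/4}.
\]
Take $k=\lfloor\ln(1/\delta)/(4\ln(1/p))\rfloor$ and use~\eqref{eq:tail}.

\emph{(ii)} Let $\xi=\sqrt{\delta/K}$ and $\Phi=\sum_y\ln(1+X_y/\xi)$, so that $0\le\Phi\le C\ln(2/\delta)$. By concavity, no summand increases in mean at a calm step. If a calm step has $D\ge\delta$, some dissenter has $X_y\ge\xi$, and its summand falls in mean by at least $hX_y/(\xi+X_y)\ge h/2$. A contested step raises $\Phi$ by at most $C$, and $\E M\le C$. So the expected number of steps with $D\ge\delta$ is at most $C\ln(2/\delta)$.

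In a $\delta$-informative episode, some sequence of possible transitions leads to a pair $(s,a)$ at which the two types differ. This sequence is followed with probability at least $\lambda^L$. Both types then have belief at least $p^L\delta$ and at least one dissents, so $D\ge p^L\delta$. Next, a step preserves the ratios among non-dissenters and leaves the dissenters with mass at most $D/p$, so it moves the belief by at most $2D/p$. An episode with $\|b_{t+1}-b_t\|>\delta$ thus contains a step with $D\ge p\delta/(2L)$. Applying the step count at these two thresholds proves (ii).

\emph{(iii)} Fix $z$, and put $w_y=(b(y)/b(z))^{1/2}$ and $Y=\sum_{y\ne z}w_y$. When $Y$ is small, $z$ leads and $1-b(z)\le Y^2$, so~\eqref{eq:ent} and~\eqref{eq:close} give $\|Q-P_z\|\le CY\le h$. Let $Y_*$ be the sum of $w_y$ over the dissenters. The other $w_y$ do not move, and $Y$ changes by at most $CY_*$. Writing primes for values after the step, we obtain from $\E_{P_z}\ell_{yz}=1$ and~\eqref{eq:drift} that
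\begin{align*}
\E\sum_{y\ne z}\big((w_y')^2-w_y^2\big)&\le CYY_*^2,\\
\E\sum_{y\ne z}\big((w_y')^3-w_y^3\big)&\ge hY_*^3/K^2,\\
\E\big[(Y')^3-Y^3\big]&\le-3hY^2Y_*+CYY_*^2 .
\end{align*}
The function $F=\sum_{y\ne z}w_y^2+Y^3-\Gamma\sum_{y\ne z}w_y^3$ therefore satisfies
\[
\E[F'-F]\le-Y_*\big(3hY^2-CYY_*+\Gamma hY_*^2/K^2\big)\le0
\]
for a large enough constant $\Gamma$. Now choose $r\in(0,1)$ so small that this holds for $Y\le r$, and that $cY^2\le F\le CY^2$ for $Y\le r/\sqrt p$.

Suppose $Y\le r$ initially, and stop the process when $Y$ first exceeds $r$. The stopped $F$ is a supermartingale. Whether or not stopping has occurred, $1-b_t(z)$ is at most $r^{-2}$ times the stopped value of $Y^2$. Hence $\E[1-b_t(z)]\le CY_0^2\le C(1-b_0(z))$. If $Y>r$ initially, or $b_0(z)=0$, then $1-b_0(z)\ge c$ and the bound is trivial. Finally, take $z$ to be the initial leader. By~\eqref{eq:ent} and the concavity of $\varphi$,
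\[
\E\,\Hent(b_t)\le C\varphi\big(\min\{1,Cx(b_0)\}\big)\le C\Hent(b_0).\qedhere
\]
\end{proof}

\begin{lemma}[Continuity]\label{lem:holder}
For all $n$, $b$ and $b'$, we have $|V_n(b)-V_n(b')|\le Cn^2\|b-b'\|^c$.
\end{lemma}
\begin{proof}
Let $\delta=\|b-b'\|^{1/2}$. We may assume $0<\delta\le1/(2K)$. Call $y$ \emph{light} if $b(y)\le\delta$, in which case $b'(y)\le2\delta$. For the other types, $b'(y)/b(y)\in[1-\delta,1+\delta]$. Along a common history the two beliefs are multiplied by the same likelihoods. As long as every light type has mass below $\sqrt{2\delta}$ in both, they are therefore within $C\sqrt\delta$ of each other. By~\eqref{eq:haus}, their ambiguity sets are then within $C\delta^{1/4}$.

Take a robust-optimal policy for $(n,b')$, regard it as a function of the history, and use it from $b$ against any adversary. Define an adversary for $b'$ by choosing at each history a nearest available law. Couple the two processes maximally at each step. By Lemma~\ref{lem:dyn}(i), applied to each process, they ever differ with probability at most $C\delta^c+CnL\delta^{1/4}$. Total returns lie in $[0,n]$, so $V_n(b)\ge V_n(b')-Cn^2\delta^c$. Now exchange $b$ and $b'$.
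\end{proof}

Let $G^-(b)$ be the infimum of $\E\,G(b_t)$ over all $t\ge0$, policies and adversaries, starting from $b$. For $\delta\le1/K$ let $m_\delta(b)=\min\{g_y:b(y)\ge\delta\}$. Parts (i) and (iii) of Lemma~\ref{lem:dyn} give, respectively,
\begin{equation}\label{eq:Gminus}
G^-(b)\ge m_\delta(b)-C\delta^c,\qquad G^-(b)\ge G(b)-Cx(b).
\end{equation}
Let $\theta_n$ be the supremum of $\E\,\Hent(b_n)$ over priors, adversaries and robust-optimal policies for horizon $n$.

\begin{lemma}[The worth of extra episodes]\label{lem:extra}
For all $n\ge0$, $k\ge1$ and $b$,
\begin{align}
V_{n+k}(b)-V_n(b)&\ge kG^-(b)-C\ln(k+1),\label{eq:extra}\\
V_{n+1}(b)-V_n(b)&\ge G^-(b)-C\theta_n.\label{eq:extraone}
\end{align}
\end{lemma}
\begin{proof}
Consider an episode that starts at a belief $b'$ with leader $z$. Throughout it, the mass outside $z$ is at most $p^{-L}x(b')$. By the definition of the scheme and~\eqref{eq:ent}, every available law is within $C\Hent(b')$ of $P_z$. A best response to the leader thus earns at least $G(b')-C\Hent(b')$ against any adversary.

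Follow a robust-optimal policy for horizon $n$ during the first $n$ episodes, which guarantees $V_n(b)$. Playing one best response to the leader afterwards gives~\eqref{eq:extraone}.

For~\eqref{eq:extra}, continue for $k$ episodes as follows. If $\Hent(b_t)\le1/k$, play a best response to the leader and earn at least $G(b_t)-C/k$. Otherwise play a plan that separates the two most probable types, and earn at least $0\ge G(b_t)-1$. In the second case both types have belief at least $c/k^2$ by~\eqref{eq:ent}. By Lemma~\ref{lem:dyn}(ii), this case occurs at most $C\ln(k+1)$ times in expectation. Sum over the $k$ episodes and use $\E\,G(b_t)\ge G^-(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
It suffices to treat large $N$, since enlarging $C$ handles the rest. Put $\delta=N^{-A}$. Choose $A$ so large that, for large $N$, each of the finitely many error terms of the form $CN^2(N\delta)^c$ below is at most $1/N$. Call a plan \emph{idle} if it is not $\delta$-informative.

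\emph{Step 1: idling pays the entropy.} We claim that if an idle plan $\mu$ is optimal at $(n,b)$ with $1\le n\le N$, then
\begin{equation}\label{eq:idle}
V_n(b)-V_{n-1}(b)\le m_\delta(b)-c\Hent(b)+1/N .
\end{equation}
At the first step, let the adversary mix the nominal kernel with the point mass at $s_F$, giving the latter weight $\Hent(b)\min\{\beta/\operatorname{diam}(\St),\,1/\ln K\}$. This is within its budget. Afterwards let it play nominally. By Assumption~\ref{ass:cliff}, the mean return is at most $J_b(\mu)-c\Hent(b)$. All types with belief at least $\delta$ have the same path law under $\mu$, so $J_b(\mu)\le m_\delta(b)+K\delta$.

Every path of positive nominal probability preserves the ratios among these types and leaves the other types with mass at most $K\delta p^{-L}$. The immediate fall either is such a path or leaves the belief unchanged. So $\|b^\omega-b\|\le C\delta$ almost surely. Now~\eqref{eq:bellman} and Lemma~\ref{lem:holder} give~\eqref{eq:idle}.

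\emph{Step 2: proof of (b).} Run a robust-optimal policy for horizon $N$ against any adversary. Call episode $t$ \emph{quiet} if its plan is idle and $\|b_{t+1}-b_t\|\le\delta$. Consider a realized run of $k$ consecutive quiet episodes that begins at a belief $b$ with $n+k$ episodes left. Every belief $b_t$ in the run is within $N\delta$ of $b$. By~\eqref{eq:Gminus},
\[
m_\delta(b_t)\le m_{2N\delta}(b)\le G^-(b)+1/N .
\]
Apply~\eqref{eq:idle} to each episode of the run, and use Lemma~\ref{lem:holder} to replace $b_t$ by $b$ on the left side. The inequalities telescope to
\[
V_{n+k}(b)-V_n(b)\le kG^-(b)-c\sum_{t\text{ in the run}}\Hent(b_t)+4 .
\]
Comparison with~\eqref{eq:extra} shows that the entropies in any such run sum to at most $C\ln N$.

By Lemma~\ref{lem:dyn}(ii), the expected number of episodes that are not quiet is at most $C\ln N$. Each has entropy at most $\ln K$, and the number of maximal quiet runs exceeds their number by at most one. Hence $\E\sum_{t<N}\Hent(b_t)\le C\ln^2\!N$. Lemma~\ref{lem:dyn}(iii), applied from time $t$, gives $\E\,\Hent(b_N)\le C\,\E\,\Hent(b_t)$ for every $t<N$. Averaging over $t$ yields $\theta_N\le C\ln^2\!N/N$.

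\emph{Step 3: proof of (a).} Suppose an idle plan is optimal at $(N,b)$. Combining~\eqref{eq:extraone}, \eqref{eq:idle} and~\eqref{eq:Gminus} gives
\[
G^-(b)-C\theta_{N-1}\le V_N(b)-V_{N-1}(b)\le G^-(b)-c\Hent(b)+2/N .
\]
By Step 2, $\Hent(b)\le C_1\ln^2\!N/N$ for a constant $C_1$.

\emph{Step 4: proof of (c).} Recall $B_n$ from Appendix~\ref{app:noregret}. A robust-optimal policy earns at least $V_n(b)$ against the nominal adversary. So~\eqref{eq:extra}, started from $V_0=0$, and~\eqref{eq:Gminus} give
\begin{equation}\label{eq:gap}
B_n(b)\le nG(b)-V_n(b)\le Cn\,x(b)+C\ln(n+1).
\end{equation}
Run the policy against the nominal adversary. Let $\tau$ be the first $t$ with $\Hent(b_t)\le2C_1\ln^2\!N/N$, capped at $\lfloor N/2\rfloor$. Every episode before $\tau$ has at least $N/2$ episodes left, so by (a), applied at its remaining horizon, it is $N^{-A}$-informative. Lemma~\ref{lem:dyn}(ii) gives $\En\tau\le C\ln N$, which bounds the regret before $\tau$.

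By Markov's inequality, the cap is reached with probability at most $C\ln N/N$. This event contributes at most $C\ln N$ to the regret. On its complement, \eqref{eq:ent} gives $\varphi(x(b_\tau))\le C\ln^2\!N/N$. For large $N$ this forces $x(b_\tau)\le N^{-1/2}$. Then $\varphi(x(b_\tau))\ge\frac12x(b_\tau)\ln N$, and so $x(b_\tau)\le C\ln N/N$. By~\eqref{eq:gap}, the regret from $\tau$ onward is at most $C\ln N$.
\end{proof}

\end{document}
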